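# On the Relationship Between Local Norm Bounds on the Bethe Partition Function and Finite Graph Covers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Vontobel studied a dual formulation of the Bethe partition function, which is a supremum over edge distributions of an infimum over multipliers. Each of their three examples can be solved by exchanging the two operations and bounding every function node separately. We ask how far this method reaches. The literal exchange fails even on a tree. However, the multipliers only specify a pair of dual weighted Euclidean norms on each edge, and we allow any pair of dual absolute norms instead. For every normal factor graph with finite alphabets, non-negative local functions, and positive partition function, we prove that the infimum of the resulting bounds equals the supremum of the normalized Bethe partition function over all finite graph covers. The infimum is attained if the local functions are strictly positive. On a family of four-node graphs with zero entries, the common value is the joint spectral radius of a set of non-negative matrices. Consequently, the supremum over covers need not be attained, and it is undecidable, for rational local functions, whether the norm bound is exact.

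## I. Introduction

The Bethe partition function $Z_{\mathrm B}$ of a factor graph is defined through the global minimum of the Bethe free energy function. For strictly positive local functions, this minimum is located at a fixed point of the sum-product algorithm (SPA) [1]. Since the function is in general not convex, any belief gives a lower bound on $Z_{\mathrm B}$, whereas an upper bound requires a global argument.

Building on Heskes [2], Huang and Vontobel [3] proved a dual formulation
$$Z_{\mathrm B}=\sup_{\gamma}\inf_{\lambda}\prod_f Z_f ,$$
where $\gamma$ consists of one distribution per edge, $\lambda$ consists of one multiplier vector per edge, and $Z_f$ is a local sum at function node $f$. They evaluated it for a single-cycle graph, a double-cycle graph, and a parity-check code [3, Secs. IV-C, V, VI]. These examples have two features in common.

1) A suitable $\lambda$, or a suitable sequence of $\lambda$'s, can be chosen independently of $\gamma$.
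2) With this choice, maximizing every factor $Z_f$ on its own already gives $Z_{\mathrm B}$.

In these cases, global optimality has a certificate that can be checked node by node. This raises the following question. *When does such a certificate exist, and what does the best one compute when it is not exact?*

In the dual formulation, the two ends of an edge receive the vectors $e^{\lambda}\sqrt{\gamma}$ and $e^{-\lambda}\sqrt{\gamma}$. These are the non-negative unit vectors of two mutually dual weighted Euclidean norms, and so the maximum of $Z_f$ is the norm of $f$ as a multilinear form. We show that the question has an exact answer once the norms are no longer required to be Euclidean.

### A. Outline of Results

Throughout, we consider normal factor graphs $\mathsf N$ with finite alphabets, non-negative local functions, and positive partition function. A *norm system* $\nu$ places a pair of dual absolute norms on every edge.

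1) Our main result (Theorem 21) is
$$\inf_{\nu}\ \prod_f \|f\|_\nu\;=\;\sup_{M\ge1}\ \max_{\tilde{\mathsf N}}\ Z_{\mathrm B}(\tilde{\mathsf N})^{1/M},$$
where $\tilde{\mathsf N}$ ranges over the $M$-covers of $\mathsf N$. Thus a finite cover with a lower Bethe free energy per sheet is the only obstruction to arbitrarily accurate certificates.
2) The certificates have the following properties.
   a) Euclidean norms do not suffice, even for a tree (Example 11).
   b) For strictly positive local functions, the infimum is attained (Proposition 10). With zero entries, it may not be (Example 12).
   c) If some norm system gives exactly $Z_{\mathrm B}$, then every global minimizer of the Bethe free energy function comes from an SPA fixed point, also in the presence of zero entries (Proposition 9).
3) On a family of four-node graphs with zero entries, both sides of the identity equal a joint spectral radius (Proposition 14). This has two consequences.
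   a) The supremum may be attained by no finite cover, even for binary alphabets (Corollary 15).
   b) For rational local functions, no algorithm decides whether the infimum equals $Z_{\mathrm B}$ (Theorem 16).
4) The common value can nevertheless be approximated by linear programs, with an explicit error bound (Corollary 23).

These results compare with earlier work as follows.

1) The closest model for Theorem 21 is the joint spectral radius. It is an infimum over norms by Rota and Strang [4], and a supremum over periodic products by Berger and Wang [5]. Theorem 21 is an identity of this kind for arbitrary graphs and tensors, with finite covers in the role of periodic products.
2) Vontobel [6] expressed $Z_{\mathrm B}$ through the *average* of the *true* partition function over covers. We consider the *maximum* of the *Bethe* partition function over covers.
3) Ruozzi and Tatikonda [7] related local certificates to graph covers for energy minimization, where there is no entropy term.
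4) Galanis, Štefankovič, and Vigoda [8] expressed the first-moment exponent of a spin system on random regular bipartite graphs as an induced matrix norm. There the symmetry of the model dictates the norms. Here suitable norms have to be shown to exist, without any symmetry.

The easy inequality in Theorem 21 rests on a classical factorization lemma [9], [10]. The reverse inequality is the main contribution. One of its steps adapts the monotonicity under splitting from the theory of the $f$-invariant [11], [12, Lemma 3.2].

Section II fixes the setting, and Section III introduces norm systems. Sections IV and V analyze examples. Section VI treats general graphs. The longer proofs are in the appendices.

### B. Basic Notations and Definitions

Logarithms are natural, with $\log0=-\infty$ and $0\log0=0$. We write $H$ for entropy, $I$ for mutual information, and $\langle u,v\rangle=\sum_xu(x)v(x)$. Products, logarithms, absolute values, and inequalities of vectors are taken entrywise. A norm is *absolute* if $\|u\|=\|\,|u|\,\|$ for all $u$. In that case $|u|\le|v|$ implies $\|u\|\le\|v\|$, and the dual norm is absolute as well. The spectral radius of a matrix $B$ is $\rho(B)$.

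## II. Standard Normal Factor Graphs and Their Finite Covers

**Definition 1.** A standard normal factor graph (S-NFG) $\mathsf N$ consists of the following objects.

1) A finite graph with function nodes $\mathcal F$ and edges $\mathcal E$. Each edge $e=(f_i,f_j)$, $i<j$, joins its *first* endpoint $f_i$ to its *second* endpoint $f_j$. Parallel edges are allowed. The set $\partial f$ of edges at $f$ is non-empty.
2) A finite alphabet $\mathcal X_e$ for every edge.
3) A local function $f:\prod_{e\in\partial f}\mathcal X_e\to\mathbb R_{\ge0}$ for every node. Its support is denoted by $\mathcal X_f$.

The partition function is $Z(\mathsf N)=\sum_x\prod_ff(x_f)$.

**Assumption 2.** All S-NFGs in this paper satisfy $Z(\mathsf N)>0$.

**Definition 3.** Let $\mathcal B_f$ and $\mathcal B_e$ be the sets of distributions on $\mathcal X_f$ and $\mathcal X_e$. For $\beta_f\in\mathcal B_f$, let $\beta_{f,e}$ be its marginal on $e$, and put
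$$\Phi_f(\beta_f)=\langle\beta_f,\log f\rangle+H(\beta_f).$$
A *belief* is a collection $\beta$ of $\beta_f\in\mathcal B_f$ and $\beta_e\in\mathcal B_e$ with $\beta_{f,e}=\beta_e$ for all $e\in\partial f$. The Bethe free energy function and the Bethe partition function are
$$F_{\mathrm B}(\beta)=-\sum_f\Phi_f(\beta_f)+\sum_eH(\beta_e),\qquad Z_{\mathrm B}(\mathsf N)=\exp\Big(-\min_\beta F_{\mathrm B}(\beta)\Big).$$

For non-negative vectors $u_{e,f}\in\mathbb R^{\mathcal X_e}$, $e\in\partial f$, let
$$Z_f(u)=\sum_{x_f}f(x_f)\prod_{e\in\partial f}u_{e,f}(x_e).$$
The Gibbs variational principle states that $H(p)+\langle p,\log w\rangle\le\log\sum_xw(x)$ for every distribution $p$ and every $w\ge0$. For $w\neq0$, equality holds exactly when $p\propto w$. In particular,
$$\log Z_f(u)=\max_{\beta_f\in\mathcal B_f}\Big(\Phi_f(\beta_f)+\sum_{e\in\partial f}\langle\beta_{f,e},\log u_{e,f}\rangle\Big).\tag{1}$$

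The dual formulation [3, Prop. 16] reads
$$Z_{\mathrm B}(\mathsf N)=\sup_\gamma\inf_\lambda\prod_fZ_f(u),\qquad u_{e,f_i}=e^{\lambda_e}\sqrt{\gamma_e},\quad u_{e,f_j}=e^{-\lambda_e}\sqrt{\gamma_e},\tag{2}$$
where $\gamma_e\in\mathcal B_e$ is strictly positive and $\lambda_e\in\mathbb R^{\mathcal X_e}$.

A collection $u$ of non-zero, non-negative vectors is an *SPA fixed point* if, whenever $e$ joins $f$ and $g$, the vector $u_{e,g}$ is a positive multiple of
$$(Su)_{e,g}(x)=\sum_{x_f:\,x_e=x}f(x_f)\prod_{e'\in\partial f\setminus\{e\}}u_{e',f}(x_{e'}).$$
Its beliefs are $\beta_f\propto f\prod_eu_{e,f}$ and $\beta_e\propto u_{e,f}u_{e,g}$, provided that these vectors are non-zero.

**Definition 4.** An *$M$-cover* $\tilde{\mathsf N}$ of $\mathsf N$ has $M$ copies of every node. For every edge $e=(f_i,f_j)$, it has $M$ copies of $e$, which form a perfect matching between the copies of $f_i$ and those of $f_j$. Alphabets and local functions are inherited. We define
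$$Z_{\mathrm{cov}}(\mathsf N)=\sup_{M\ge1}\ \max_{\tilde{\mathsf N}}\ Z_{\mathrm B}(\tilde{\mathsf N})^{1/M}.$$

Copying a belief to all sheets shows that $Z_{\mathrm B}(\tilde{\mathsf N})\ge Z_{\mathrm B}(\mathsf N)^M>0$ for every $M$-cover.

## III. The Local Norm Bound on the Bethe Partition Function

### A. Definition of the Bound

**Definition 5.** A *norm system* $\nu$ assigns to every edge $e=(f_i,f_j)$ two mutually dual absolute norms $\|\cdot\|_{e,f_i}$ and $\|\cdot\|_{e,f_j}$ on $\mathbb R^{\mathcal X_e}$. We define
$$K_{e,f}=\{u\ge0:\|u\|_{e,f}\le1\},\qquad \|f\|_\nu=\max\{Z_f(u):u_{e,f}\in K_{e,f},\ e\in\partial f\},$$
$$Z_{\mathrm{loc}}(\mathsf N)=\inf_\nu\prod_f\|f\|_\nu .$$
We call $\nu$ *tight* if $\prod_f\|f\|_\nu=Z_{\mathrm B}(\mathsf N)$.

**Example 6.** Given $\lambda$, take $\|u\|_{e,f_i}=\|e^{-\lambda_e}u\|_2$ and $\|u\|_{e,f_j}=\|e^{\lambda_e}u\|_2$. Then $\|f\|_\nu$ is the supremum over $\gamma$ of the factor $Z_f$ in (2). The bounds in [3, App. M] are of this form.

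The next lemma is due to Lozanovskii [9]; see also [10]. We include its short proof.

**Lemma 7.** *For every norm system, every edge $e=(f_i,f_j)$, and every $p\in\mathcal B_e$, there are $u\in K_{e,f_i}$ and $v\in K_{e,f_j}$ with $uv=p$ that vanish outside the support of $p$.*

*Proof.* Let $u$ maximize $\langle p,\log u\rangle$ over $K_{e,f_i}$. It is positive on the support of $p$, and we may set it to zero elsewhere. Put $v=p/u$ on this support and $v=0$ elsewhere. For $w\in K_{e,f_i}$, the derivative of the objective at $u$ in the direction $w-u$ is $\langle v,w\rangle-1$. This is at most zero, so $v\in K_{e,f_j}$. ∎

**Proposition 8.** *It holds that $Z_{\mathrm B}(\mathsf N)\le Z_{\mathrm{cov}}(\mathsf N)\le Z_{\mathrm{loc}}(\mathsf N)$.*

*Proof.* Fix $\nu$ and a belief $\beta$, and factor each $\beta_e=u_{e,f_i}u_{e,f_j}$ as in Lemma 7. By (1),
$$\log\|f\|_\nu\ \ge\ \log Z_f(u)\ \ge\ \Phi_f(\beta_f)+\sum_{e\in\partial f}\langle\beta_e,\log u_{e,f}\rangle.\tag{3}$$
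The right-hand sides sum to $-F_{\mathrm B}(\beta)$, and so $Z_{\mathrm B}(\mathsf N)\le\prod_f\|f\|_\nu$. Applying this to an $M$-cover with the inherited norms gives $Z_{\mathrm B}(\tilde{\mathsf N})\le(\prod_f\|f\|_\nu)^M$. ∎

### B. Optimal Norm Systems

For local functions with zeros, the general result in [3, Th. 61] concerns a limit of messages on a modified S-NFG. A tight norm system removes both the limit and the modification.

**Proposition 9.** *If $\mathsf N$ has a tight norm system, then every global minimizer of $F_{\mathrm B}$ is the belief of an SPA fixed point of $\mathsf N$.*

*Proof.* See Appendix A. ∎

The following is an analogue of Barabanov's theorem on extremal norms [13].

**Proposition 10.** *If all local functions are strictly positive, then the infimum defining $Z_{\mathrm{loc}}(\mathsf N)$ is attained.*

*Proof.* See Appendix B. ∎

## IV. The Analysis of a Cycle-Free and a Single-Cycle S-NFG Example

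**Example 11.** Consider a star with four binary edges. The center is the equality constraint and the leaves are identically one, so $Z_{\mathrm B}=Z=2$.

Let $G(\lambda)=\sup_\gamma\log\prod_fZ_f$, with $Z_f$ as in (2). This function is convex. It is unchanged when the two symbols are swapped on all edges, and when a constant is added to some $\lambda_e$. Averaging $\lambda$ with its swapped version therefore gives $G(\lambda)\ge G(0)$. Taking $\gamma_e=(4/5,1/5)$ on every edge, we obtain
$$\inf_\lambda\sup_\gamma\prod_fZ_f\ \ge\ \frac{17}{25}\cdot\frac{81}{25}\ >\ 2.$$

So the operations in (2) cannot be exchanged, and the norm systems of Example 6 stay bounded away from $Z_{\mathrm B}$. In contrast, the norm system with $\ell_\infty$ at the center and $\ell_1$ at the leaves is tight.

**Example 12.** In [3, Example 32], two nodes are joined by two binary edges and carry the matrices
$$f_1=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad f_2=\begin{pmatrix}1&0\\0&1\end{pmatrix}.$$
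Here $Z_{\mathrm B}=1$ [3, (82)]. The multipliers $\lambda_1=(-n,0)$ and $\lambda_2=(n,0)$ give $\|f_1\|_\nu\le1+e^{-n}$ and $\|f_2\|_\nu=1$. Hence $Z_{\mathrm{loc}}=1$.

No norm system is tight. Otherwise $f_1f_2^{\mathsf T}$ would have operator norm at most one for some norm, although its powers are unbounded.

## V. The Analysis of a Four-Node S-NFG Example

We now join the single-cycle graph and the double-cycle graph of [3, Secs. IV, V] by one edge.

**Definition 13.** Let $\mathcal A=\{A_1,\dots,A_m\}$ be non-negative $n\times n$ matrices, at least one of which has positive trace. The S-NFG $\mathsf N(\mathcal A)$ has variables $x_1,x_2\in\{1,\dots,n\}$ and $c,c_1,c_2,c_3\in\{1,\dots,m\}$. Its local functions are
$$f_1=A_c(x_1,x_2),\quad f_2=[x_1=x_2],\quad f_3=[c=c_1=c_2=c_3],\quad f_4=[c_1=c_2=c_3],$$
where $[\cdot]$ is the indicator function.

For a word $w=w_1\cdots w_t$, put $A_w=A_{w_1}\cdots A_{w_t}$. The joint spectral radius is
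$$\hat\rho(\mathcal A)=\lim_{t\to\infty}\max_{|w|=t}\|A_w\|^{1/t}=\sup_{|w|\ge1}\rho(A_w)^{1/|w|},$$
where the second equality is the Berger–Wang theorem [5]. A non-empty word attaining the supremum is called *extremal*.

**Proposition 14.** *The following statements hold.*

1) *$Z_{\mathrm{cov}}(\mathsf N(\mathcal A))=Z_{\mathrm{loc}}(\mathsf N(\mathcal A))=\hat\rho(\mathcal A)$.*
2) *Some cover of degree at most $M$ attains $Z_{\mathrm{cov}}(\mathsf N(\mathcal A))$ if and only if there is an extremal word of length at most $M$.*

*Proof.* See Appendix C. ∎

**Corollary 15.** *Let $J$ be the matrix $f_1$ of Example 12.*

1) *For $\mathcal A=\{J,J^{\mathsf T}\}$, we have $Z_{\mathrm B}<Z_{\mathrm{cov}}=(1+\sqrt5)/2$, and a double cover attains $Z_{\mathrm{cov}}$.*
2) *There is an $\alpha\in(0,1]$ such that, for $\mathcal A=\{J,\alpha J^{\mathsf T}\}$, no finite cover attains $Z_{\mathrm{cov}}$.*

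*Proof.* The first statement follows from $\rho(J)=1$ and $\rho(JJ^{\mathsf T})^{1/2}=\|J\|_2=(1+\sqrt5)/2$. For the second, [14, Th. 1.1] gives an explicit $\alpha\approx0.7493$ for which there is no extremal word. ∎

**Theorem 16.** *No algorithm decides, for four-node S-NFGs with non-negative rational local functions, whether $Z_{\mathrm{loc}}=Z_{\mathrm B}$. The same holds for the question whether $Z_{\mathrm{cov}}=Z_{\mathrm B}$.*

*Proof.* It is undecidable whether $\hat\rho(\{A_1,A_2\})\le1$ for two given non-negative rational matrices [15, Th. 2]. Let $\mathcal A$ consist of $A_1$, $A_2$, and the identity matrix. A deterministic belief that selects the identity matrix shows that $Z_{\mathrm B}\ge1$. By Proposition 14,
$$1\le Z_{\mathrm B}\le Z_{\mathrm{cov}}=Z_{\mathrm{loc}}=\max\{1,\hat\rho(\{A_1,A_2\})\}.$$
Hence $\hat\rho(\{A_1,A_2\})\le1$ if and only if both $Z_{\mathrm{loc}}=Z_{\mathrm B}$ and $Z_{\mathrm B}\le1$.

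By (2), written in the variables $\sqrt{\gamma}$ and $e^{\lambda}$, the condition $Z_{\mathrm B}\le1$ is a first-order sentence over the ordered field of reals. It is therefore decidable [16]. So the other condition is not. ∎

## VI. The Analysis of General S-NFGs

The proof that $Z_{\mathrm{loc}}\le Z_{\mathrm{cov}}$ has three steps.

1) A minimax argument turns the infimum over norms into a choice of random beliefs at each node. At the two ends of an edge, the random marginals are comparable in the convex order, but they need not have the same law.
2) We regard the randomness as side information and pass it repeatedly along the edges. This never decreases the objective, and in the limit the two laws agree.
3) We replace the random beliefs by empirical distributions and realize these on a finite cover. Consistency remains exact, which is necessary when the local functions have zeros.

**Definition 17.** An *ensemble* $\pi$ consists of a Borel probability measure $\pi_f$ on $\mathcal B_f$ for every node. Let $\pi_{f,e}$ be the law of $\beta_{f,e}$ under $\pi_f$, and put
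$$V(\pi)=\sum_f\int\Phi_f\,d\pi_f-\sum_{e=(f_i,f_j)}\int H\,d\pi_{f_i,e}.$$

1) The ensemble is *ordered* if $\int\psi\,d\pi_{f_i,e}\ge\int\psi\,d\pi_{f_j,e}$ for every edge $e=(f_i,f_j)$ and every continuous concave $\psi$ on $\mathcal B_e$.
2) It is *matched* if $\pi_{f_i,e}=\pi_{f_j,e}$ for every edge.
3) For an integer $k\ge1$, let $V_k$ be the maximum of $V$ over the matched ensembles supported on distributions whose entries are multiples of $1/k$.

The quantity $V_k$ is the value of a linear program with at most $\sum_f(k+1)^{|\mathcal X_f|}$ variables. The program is feasible by Assumption 2.

**Lemma 18.** *There is an ordered ensemble $\pi$ with $V(\pi)\ge\log Z_{\mathrm{loc}}(\mathsf N)$.*

*Proof.* See Appendix D. ∎

**Lemma 19.** *For every ordered ensemble $\pi$ and every $\varepsilon>0$, there is a matched ensemble $\pi'$ with $V(\pi')\ge V(\pi)-\varepsilon$.*

*Proof.* See Appendix E. ∎

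**Lemma 20.** *Let $D=\sum_f(|\mathcal X_f|-1)$. For every matched ensemble $\pi$ and every $k\ge1$,*
$$V(\pi)-D/k\ \le\ V_k\ \le\ \log Z_{\mathrm{cov}}(\mathsf N).$$

*Proof.* See Appendix F. ∎

**Theorem 21.** *Every S-NFG with $Z(\mathsf N)>0$ satisfies $Z_{\mathrm{loc}}(\mathsf N)=Z_{\mathrm{cov}}(\mathsf N)$.*

*Proof.* Combining Lemmas 18–20 with Proposition 8, and letting $\varepsilon\downarrow0$, gives
$$\log Z_{\mathrm{loc}}-D/k\ \le\ V_k\ \le\ \log Z_{\mathrm{cov}}\ \le\ \log Z_{\mathrm{loc}}.\tag{4}$$
Now let $k\to\infty$. ∎

**Corollary 22.** *The following statements are equivalent.*

1) *For every $\varepsilon>0$, some norm system satisfies $\prod_f\|f\|_\nu\le(1+\varepsilon)Z_{\mathrm B}(\mathsf N)$.*
2) *For every $M$, every $M$-cover satisfies $Z_{\mathrm B}(\tilde{\mathsf N})=Z_{\mathrm B}(\mathsf N)^M$.*

*If all local functions are strictly positive, they are also equivalent to the existence of a tight norm system.*

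*Proof.* This follows from Theorem 21, the remark after Definition 4, and Proposition 10. ∎

**Corollary 23.** *For every $k\ge1$, it holds that $V_k\le\log Z_{\mathrm{loc}}(\mathsf N)\le V_k+D/k$.*

*Proof.* This is contained in (4). ∎

## VII. Conclusion

We have determined the reach of node-by-node norm certificates for the global minimum of the Bethe free energy function. With arbitrary dual absolute norms on the edges, the infimum of the bounds is exactly the supremum of the normalized Bethe partition function over finite covers. This value can be approximated by linear programs, although it is undecidable whether it coincides with the Bethe partition function of the graph itself.

Our examples for non-attainment and undecidability use local functions with zeros. We do not know whether, for strictly positive local functions, the supremum is always attained by a finite cover or exactness is decidable.

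## Appendix A: Proof of Proposition 9

Let $\nu$ be tight, let $\beta$ be a global minimizer, and choose $u$ as in the proof of Proposition 8. Both inequalities in (3) must be equalities at every node. Hence
$$f(x_f)\prod_{e\in\partial f}u_{e,f}(x_e)=\|f\|_\nu\,\beta_f(x_f).\tag{5}$$

For $e$ joining $f$ and $g$, put $(Tu)_{e,g}=(Su)_{e,g}/\|f\|_\nu$. The map $T$ is continuous and monotone. It maps $\prod_{e,f}K_{e,f}$ into itself, because for $u$ in this set we have $\langle(Tu)_{e,g},w\rangle\le1$ for all $w\in K_{e,f}$.

Marginalizing (5) gives $(Tu)_{e,g}u_{e,f}=\beta_e=u_{e,g}u_{e,f}$. So $(Tu)_{e,g}=u_{e,g}$ on the support of $\beta_e$. Outside this support $u_{e,g}=0$, and therefore $Tu\ge u$. The iterates $T^nu$ thus increase to some $u^*\in\prod_{e,f}K_{e,f}$ with $Tu^*=u^*$. This is an SPA fixed point.

The vector $f\prod_eu^*_{e,f}$ dominates $\|f\|_\nu\beta_f$ and has total mass at most $\|f\|_\nu$, so the two are equal. In the same way, $u^*_{e,f}u^*_{e,g}$ dominates $\beta_e$ and has total mass at most one, so it equals $\beta_e$. ∎

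## Appendix B: Proof of Proposition 10

Let $r_{e,f}=\max\{\|u\|_1:u\in K_{e,f}\}$. Scaling the unit ball at one end of an edge by $t$, and the ball at the other end by $1/t$, does not change $\prod_f\|f\|_\nu$. So we may assume that $r_{e,f_i}=1$ for every edge $e=(f_i,f_j)$. Then $K_{e,f_j}$ contains the all-one vector, and $r_{e,f_j}\ge1$. Moreover,
$$\prod_f\|f\|_\nu\ \ge\ \Big(\prod_f\min f\Big)\prod_{e=(f_i,f_j)}r_{e,f_j}.$$

Along a minimizing sequence, all $r_{e,f_j}$ are therefore bounded by a constant $C$. By duality, the unit ball at $f_i$ contains the cube $[-1/C,1/C]^{\mathcal X_e}$, and it is contained in the $\ell_1$ unit ball.

By Blaschke's selection theorem, these balls converge along a subsequence to unit balls of absolute norms. Since they contain a common neighborhood of the origin, the dual balls converge as well. Hence every $\|f\|_\nu$ converges to its value for the limiting norm system, which is therefore optimal. ∎

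## Appendix C: Proof of Proposition 14

*1) A single cycle.* We recall the standard variational formula
$$\log\rho(A_w)=\max\sum_{t=1}^{L}\Big(\mathbb E\log A_{w_t}(Y_{t-1},Y_t)+H(Y_t\mid Y_{t-1})\Big),\qquad L=|w|,\tag{6}$$
where the maximum is over Markov chains $Y_0,\dots,Y_L$ in which $Y_0$ and $Y_L$ have the same law.

For "$\ge$", repeat such a chain $s$ times. By the Gibbs variational principle, the logarithm of the sum of the entries of $A_w^s$ is at least $s$ times the objective. Now let $s\to\infty$.

For "$\le$", assume $\rho(A_w)>0$ and choose an irreducible principal submatrix of $A_w$ with the same spectral radius. Let $\ell,r$ be its left and right Perron vectors, extended by zeros and scaled so that $\langle\ell,r\rangle=1$. Consider the chain with law
$$\ell(y_0)\prod_tA_{w_t}(y_{t-1},y_t)\,r(y_L)\big/\rho(A_w).$$
Both $Y_0$ and $Y_L$ have law $\ell r$. Computing the entropy of the chain from this formula shows that the objective equals $\log\rho(A_w)$.

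In any cover of $\mathsf N(\mathcal A)$, the copies of $f_1$ and $f_2$ form disjoint cycles. If the beliefs of all copies of $c,c_1,c_2,c_3$ are deterministic, then every cycle spells a word $w$. In that case $-F_{\mathrm B}$ is the sum, over the cycles, of the objective in (6).

*2) Lower bound.* Given a word $w$ of length $M$, take the $M$-cover in which $x_1$ is matched by a cyclic shift and all other edges by the identity. On sheet $t$, set $c=c_1=c_2=c_3=w_t$. For the appropriate direction of the shift, (6) gives $Z_{\mathrm B}(\tilde{\mathsf N})\ge\rho(A_w)$. Hence $Z_{\mathrm{cov}}\ge\hat\rho(\mathcal A)$.

*3) Upper bound.* For $\theta>\hat\rho(\mathcal A)$, use the norm of Rota and Strang [4],
$$N(u)=\sup_w\theta^{-|w|}\,\big\|A_w|u|\big\|_1,$$
where the empty word is included. It is absolute and satisfies $N(A_cu)\le\theta N(u)$. Define a norm system as follows, with the dual norms at the opposite ends.

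- At $f_1$, put the dual of $N$ on $x_1$, the norm $N$ on $x_2$, and $\ell_1$ on $c$.
- On $c_1,c_2,c_3$, put $\ell_2$.

Then $\|f_1\|_\nu\le\theta$ and $\|f_2\|_\nu\le1$. The Cauchy–Schwarz inequality gives $\|f_3\|_\nu,\|f_4\|_\nu\le1$. Hence $Z_{\mathrm{loc}}\le\hat\rho(\mathcal A)$. Together with Step 2 and Proposition 8, this proves the first statement.

*4) Attainment.* By Step 2, an extremal word of length $M$ gives an optimal $M$-cover. Conversely, suppose that a belief $\beta$ on an $M$-cover has $-F_{\mathrm B}(\beta)=M\log\hat\rho(\mathcal A)$.

Step 3 remains valid when the variable $c_3$ is deleted. Deleting its copies $\tilde c_3$ from the cover gives a belief $\beta^-$ with
$$-F_{\mathrm B}(\beta)=-F_{\mathrm B}(\beta^-)-\sum_{\tilde c_3}H(\beta_{\tilde c_3})\ \le\ M\log\hat\rho(\mathcal A)-\sum_{\tilde c_3}H(\beta_{\tilde c_3}).$$
So all copies of $c_3$ are deterministic. By the equality constraints, so are all copies of $c,c_1,c_2$.

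Step 1 now gives $\hat\rho(\mathcal A)^M\le\prod_w\rho(A_w)$, where the words $w$ of the cycles have total length $M$. Since $\rho(A_w)\le\hat\rho(\mathcal A)^{|w|}$, each of these words is extremal. ∎

## Appendix D: Proof of Lemma 18

Let $\Psi_e$ be the set of functions on $\mathcal B_e$ of the form
$$\psi_e(p)=\min_{b\in Q_e}\big(-\langle p,\log b\rangle\big),$$
where $Q_e$ is a finite non-empty set of strictly positive vectors. These are exactly the minima of finitely many affine functions. Thus $\Psi_e$ is a convex cone, and it is uniformly dense in the continuous concave functions on $\mathcal B_e$.

For $\psi=(\psi_e)_e$ and $e=(f_i,f_j)$, put $\psi_{e,f_i}=H-\psi_e$ and $\psi_{e,f_j}=\psi_e$. Define
$$L(\pi,\psi)=\sum_f\int\Big(\Phi_f(\beta_f)-\sum_{e\in\partial f}\psi_{e,f}(\beta_{f,e})\Big)d\pi_f=V(\pi)+\sum_e\Big(\int\psi_e\,d\pi_{f_i,e}-\int\psi_e\,d\pi_{f_j,e}\Big).$$
Then $\inf_\psi L(\pi,\psi)$ equals $V(\pi)$ if $\pi$ is ordered, and $-\infty$ otherwise.

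*1) From $\psi$ to norms.* Put $\|u\|_{e,f_i}=\max_{b\in Q_e}\langle b,|u|\rangle$, and use the dual norm at $f_j$. The dual unit ball is the convex hull of the vectors of $Q_e$ and their sign changes. So every element of $K_{e,f_j}$ is dominated by a convex combination of vectors in $Q_e$.

The form $Z_f$ is monotone and linear in each argument. Hence the maximum defining $\|f\|_\nu$ is attained at some $u$ with $u_{e,f}\in Q_e$ whenever $f$ is the second endpoint of $e$. This $u$ satisfies
$$\langle p,\log u_{e,f}\rangle\le-\psi_{e,f}(p),\qquad p\in\mathcal B_e,\ e\in\partial f.\tag{7}$$
At a second endpoint, (7) follows from the definition of $\psi_e$. At a first endpoint, every $b\in Q_e$ satisfies
$$H(p)+\langle p,\log u_{e,f}\rangle+\langle p,\log b\rangle\le\log\langle u_{e,f},b\rangle\le0,$$
and (7) follows by optimizing over $b$.

Inserting (7) into (1) and summing over the nodes gives
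$$\log Z_{\mathrm{loc}}\le\sum_f\log\|f\|_\nu\le\sum_f\max_{\beta_f}\Big(\Phi_f(\beta_f)-\sum_{e\in\partial f}\psi_{e,f}(\beta_{f,e})\Big)=\max_\pi L(\pi,\psi).$$

*2) Minimax.* The ensembles form a convex set that is compact in the weak topology. The functions $\psi$ form a convex set, which we equip with the uniform topology. The function $L$ is affine and continuous in each argument. By Sion's minimax theorem [17],
$$\log Z_{\mathrm{loc}}\le\inf_\psi\max_\pi L(\pi,\psi)=\max_\pi\inf_\psi L(\pi,\psi).$$
The left-hand side is finite because $Z_{\mathrm{loc}}\ge Z_{\mathrm B}>0$. So a maximizing $\pi$ is ordered, and it satisfies the claim. ∎

## Appendix E: Proof of Lemma 19

A *labeled belief* $P$ consists of a finite label set for every edge and, for every node, a joint law $P_f$ of $X_f\in\mathcal X_f$ and of labels $W_f=(W_e)_{e\in\partial f}$. We require that the two endpoints of $e$ induce the same law of $(X_e,W_e)$. Put
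$$V(P)=\sum_f\Big(\mathbb E\log f(X_f)+H(X_f\mid W_f)\Big)-\sum_eH(X_e\mid W_e).$$

*1) An initial labeled belief.* We use Strassen's theorem [18] in the following form. If two compactly supported laws $\mu,\mu'$ on $\mathbb R^n$ satisfy $\int\psi\,d\mu\ge\int\psi\,d\mu'$ for all concave $\psi$, then there is a pair $(Y,Y')$ with these laws and $\mathbb E[Y'\mid Y]=Y$. As $\pi$ is ordered, we obtain for every edge a pair $(p_e,p'_e)$ with laws $\pi_{f_i,e}$ and $\pi_{f_j,e}$ and with $\mathbb E[p'_e\mid p_e]=p_e$.

At node $f$, draw $\beta_f\sim\pi_f$. Then, conditionally independently given $\beta_f$, do the following.

- Draw $X_f\sim\beta_f$.
- If $f$ is the first endpoint of $e$, set $p_e=\beta_{f,e}$.
- If $f$ is the second endpoint of $e$, draw $p_e$ from its conditional law given $p'_e=\beta_{f,e}$.

At both endpoints, $p_e$ has law $\pi_{f_i,e}$, and the conditional law of $X_e$ given $p_e$ is $p_e$. Partition $\mathcal B_e$ into finitely many Borel cells of diameter at most $\delta$, and let $W_e$ be the cell containing $p_e$. This defines a labeled belief $P^{(0)}$.

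Since $W_f$ and $X_f$ are conditionally independent given $\beta_f$, we have $H(X_f\mid W_f)\ge\int H\,d\pi_f$. Furthermore, the conditional law of $X_e$ given $W_e$ is $\mathbb E[p_e\mid W_e]$, which is within distance $\delta$ of $p_e$. By uniform continuity of $H$, a small enough $\delta$ gives $V(P^{(0)})\ge V(\pi)-\varepsilon$.

*2) Refinement.* Given a labeled belief $P$, we construct a new one, $P^+$. At node $f$, draw $(X_f,W_f)\sim P_f$. For each $e\in\partial f$ with other endpoint $g$, draw $U_e$ from the conditional law of $W_g$ given $(X_e,W_e)$ under $P_g$. These draws are conditionally independent given $(X_f,W_f)$. The new label $W_e^+$ is the pair consisting of $W_f$ and $U_e$, listed in the order of the endpoints of $e$.

Write $W_e^+=(U,U')$. At either endpoint, $U$ and $U'$ are conditionally independent given $(X_e,W_e)$, with conditional laws determined by $P_{f_i}$ and $P_{f_j}$. So both endpoints induce the same law of $(X_e,W_e^+)$, and $P^+$ is a labeled belief. Note that $W_e$ is a component of $U$ and also of $U'$.

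We claim that $V(P^+)\ge V(P)$. The energy terms do not change. The entropy at node $f$ decreases by
$$I\big(X_f;(U_e)_{e\in\partial f}\mid W_f\big)\le\sum_{e\in\partial f}\Big(H(U_e\mid W_f)-H(U_e\mid X_e,W_e)\Big).$$
After summing over the nodes, the contribution of edge $e$ to this bound is
$$H(U'\mid U)+H(U\mid U')-H(U\mid X_e,W_e)-H(U'\mid X_e,W_e).\tag{8}$$
On the other hand, the entropy at edge $e$ decreases by
$$I(X_e;U,U'\mid W_e)=H(U'\mid U)+H(U\mid W_e)-H(U\mid X_e,W_e)-H(U'\mid X_e,W_e).\tag{9}$$
Since $W_e$ is a function of $U'$, we have $H(U\mid U')\le H(U\mid W_e)$. So (8) is at most (9), which proves the claim.

Finally, $W_e^+$ contains $W_f$ for both endpoints $f$ of $e$. Therefore
$$I(X_e;W_f\mid W_e)\le H(X_e\mid W_e)-H(X_e\mid W_e^+).\tag{10}$$

*3) The limit.* Define $P^{(r+1)}=(P^{(r)})^+$. The right-hand sides of (10) telescope in $r$, with sum at most $\log|\mathcal X_e|$. Hence $I(X_e;W_f\mid W_e)\to0$ as $r\to\infty$. By Pinsker's inequality, the expected $\ell_1$ distance between the conditional laws of $X_e$ given $W_f$ and given $W_e$ tends to zero.

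Under $P^{(r)}$, the conditional law of $X_f$ given $W_f$ is a random element of $\mathcal B_f$. Denote its distribution by $\pi_f^{(r)}$, and define $\pi_e^{(r)}$ in the same way from $X_e$ and $W_e$. Along a subsequence, all these measures converge weakly, to limits $\pi'_f$ and $\pi'_e$.

By the previous paragraph, $\pi'_{f,e}=\pi'_e$ for both endpoints $f$ of $e$. So $\pi'$ is matched. Since $\Phi_f$ and $H$ are continuous,
$$V(\pi')=\lim\Big(\sum_f\int\Phi_f\,d\pi_f^{(r)}-\sum_e\int H\,d\pi_e^{(r)}\Big)=\lim V(P^{(r)})\ge V(\pi)-\varepsilon.\qquad∎$$

## Appendix F: Proof of Lemma 20

*1) Sampling.* At node $f$, draw $\beta_f\sim\pi_f$, and let $\hat\beta_f$ be the empirical distribution of $k$ independent samples from $\beta_f$. Let $\hat\pi_f$ be the law of $\hat\beta_f$. The marginal $\hat\beta_{f,e}$ is the empirical distribution of $k$ samples from $\beta_{f,e}$, so its law depends only on $\pi_{f,e}$. Hence $\hat\pi$ is matched.

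Condition on $\beta_f$. By concavity, $\mathbb E H(\hat\beta_{f,e})\le H(\beta_{f,e})$. Bounding relative entropy by the $\chi^2$ divergence gives
$$\Phi_f(\beta_f)-\mathbb E\,\Phi_f(\hat\beta_f)=\mathbb E\Big\langle\hat\beta_f,\log\frac{\hat\beta_f}{\beta_f}\Big\rangle\le\sum_{x:\,\beta_f(x)>0}\frac{\operatorname{Var}\hat\beta_f(x)}{\beta_f(x)}\le\frac{|\mathcal X_f|-1}{k}.$$
Therefore $V_k\ge V(\hat\pi)\ge V(\pi)-D/k$.

*2) Realization on a cover.* This step follows the realization of rational beliefs in [6]. The constraints of the linear program defining $V_k$ are rational, so it has an optimal solution $\pi^*$ with rational weights. Let $M$ be a common denominator.

Assign each distribution $\beta_f$ to exactly $M\pi_f^*(\{\beta_f\})$ copies of $f$. Since $\pi^*$ is matched, for every edge $e=(f_i,f_j)$ the copies of $f_i$ and the copies of $f_j$ carry the same multiset of marginals on $e$. Choose a perfect matching that pairs equal marginals.

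This defines an $M$-cover together with a belief on it, for which $-F_{\mathrm B}=MV_k$. Hence $V_k\le\log Z_{\mathrm{cov}}(\mathsf N)$. ∎
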